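\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{The Failure of the Kaufman--Thomas Circuits Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A nucleus of a dynamical system is a union of disjoint circuits that visits every variable. Kaufman and Thomas conjectured that a system with two nondegenerate steady states has either two nuclei of opposite signs or a circuit whose sign varies. This would strengthen Thomas' positive circuits rule. We disprove the conjecture for smooth systems in every dimension $n\ge2$ and for analytic systems in every dimension $n\ge3$. Both bounds are sharp. We then study analytic systems whose interactions change sign only at fixed thresholds of the variables. For this class we determine exactly which graphs and circuit signs allow multistationarity, and we prove a corrected form of the conjecture. Finally, we show that it is NP-hard to decide whether given circuit signs allow an analytic system to be multistationary. The conjecture would have given a polynomial time test.
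\end{abstract}

\section{Introduction}
In 1981 Ren\'e Thomas proposed that a system cannot have several steady states unless it contains a positive circuit (\cite{Thomas}). His rule was first proved for Jacobian matrices whose entries have constant signs (\cite{Gouze,Plahte,Snoussi}). Soul\'e (\cite{Soule}) then proved it for the nondegenerate zeros of any differentiable system on an open box, using the univalence theorem of Gale and Nikaido (\cite{GN}). Katz (\cite{Katz}) has recently studied the degenerate zeros of planar systems.

In 2001 Thomas and Kaufman proposed a stronger rule (\cite{TK}). It says that multistationarity requires two nuclei of opposite signs, or else a circuit whose sign depends on the state. Soul\'e stated it precisely, obtained partial results and left it open, even in the plane (\cite[Conjecture 2 and Section 4]{Soule}). The question was taken up again in \cite{KST}, and analogues for reaction networks are given in \cite{KS}. To our knowledge it has remained unsettled. A different conjecture of Thomas, on negative circuits and periodicity, was disproved in \cite{RC}.

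The difficulty is visible in the planar hypotheses of \cite{Katz}. They fix the sign of the product $f_yg_x$, and the case in which $f_y$ itself keeps its sign is treated separately. A circuit can keep its sign while two of its edges change sign together. In this paper we find out what such simultaneous changes can do. Our results are the following.
\begin{enumerate}
\item The conjecture is false (Theorem \ref{t:false}). There are smooth counterexamples in the plane and analytic ones in dimension three. One of them is quadratic, on the positive orthant. Another has infinitely many stable steady states.
\item For analytic systems whose interactions change sign only at thresholds, we give a necessary and sufficient condition on a signed graph for it to allow multistationarity (Theorem \ref{t:exact} and Lemma \ref{l:comp}).
\item For the same systems the conjecture becomes true if the two nuclei are allowed to be nuclei of a subsystem (Theorem \ref{t:rule}).
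\item Unless $\mathrm P=\mathrm{NP}$, no polynomial time criterion tells exactly which circuit signs allow an analytic system to be multistationary (Theorem \ref{t:np}).
\end{enumerate}
In 2 and 3 the threshold assumption can be dropped for a class of graphs that we call tame. This class contains every strongly connected graph in which no two variables share two regulators. We do not prove 2 or 3 for analytic systems on arbitrary graphs.

\section{What are Nuclei?}
Let $\Omega\subset\mathbb R^n$ be an open box, that is, a product of open intervals. We study systems
\begin{equation}
\frac{dx}{dt}=F(x),\qquad F=(f_1,\dots,f_n):\Omega\to\mathbb R^n .
\end{equation}
A zero is \emph{nondegenerate} if $DF$ is invertible there. We call $F$ \emph{multistationary} if it has at least two nondegenerate zeros.

The graph $G(x)$ has the vertex set $V=\{1,\dots,n\}$. It has an edge $e=(j\to i)$ when the derivative $J_e(x)=\partial_jf_i(x)$ is not zero, and the edge carries the sign of this derivative. We call $i$ the \emph{head} of $e$ and say that $j$ \emph{regulates} $i$.

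A \emph{circuit} is a simple directed cycle, possibly a loop. Its sign is the product of the signs of its edges. It is \emph{ambiguous} if it is positive at one point of $\Omega$ and negative at another. A \emph{hooping} is a collection of circuits with no common vertices, and its \emph{support} is the set of vertices that it visits. Its sign is $(-1)^{m+1}$, where $m$ is the number of its positive circuits. A \emph{nucleus}, or Hamiltonian hooping, is a hooping with support $V$.

\begin{conjecture}[Kaufman and Thomas, as stated in \cite{Soule}]
If $F$ is differentiable and multistationary, then either some $G(x)$ has two nuclei of opposite signs, or $F$ has an ambiguous circuit.
\end{conjecture}

We use three known facts.
\begin{itemize}
\item[(F1)] The hoopings with support $I$ correspond to the nonzero terms in the expansion of the principal minor indexed by $I$. Two of them have the same sign exactly when the two terms have the same sign (\cite[Lemma 1]{Soule}).
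\item[(F2)] If all principal minors of the Jacobian matrix of a differentiable map are nonnegative on an open box, then the map has at most one nondegenerate zero (\cite[Theorem $1'$]{Soule}).
\item[(F3)] Let a signed graph have a nucleus. Some real matrix with this sign pattern is singular if and only if the graph has two nuclei of opposite signs (\cite[Chapter 1]{BS}).
\end{itemize}

\section{Problem Description}
Let $F$ be real analytic. Its \emph{graph} consists of the edges $e$ with $J_e\not\equiv0$. A point is \emph{regular} if none of these derivatives vanishes at it. The regular points form an open dense set.

Let $G$ be a signed graph, and let $s_{ij}=\pm1$ be the sign of its edge $j\to i$. An analytic system \emph{realizes} $G$ if it has the same edges as $G$ and, at every regular point, every circuit has the same sign as in $G$. Single edges may change sign. A system without ambiguous circuits realizes $G(x)$ for each regular $x$. So for analytic systems the conjecture is a proposed answer to the question: \emph{which signed graphs have a multistationary realization?}

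An analytic system is a \emph{threshold system} if for every edge $e$ there are analytic functions $\theta^e_k\not\equiv0$ of one variable such that
\begin{equation}\label{e:thr}
\theta^e_1(x_1)\cdots\theta^e_n(x_n)\,J_e(x)\ge0\qquad\text{for all }x\in\Omega .
\end{equation}
An interaction then changes sign only when some variable passes a fixed value. This class contains the analytic systems with monotone interactions, those of the form $f_i=\sum_jh_{ij}(x_j)$, and those of the form $f_i=\prod_{j\ne i}h_{ij}(x_j)-h_{ii}(x_i)$. In a threshold system we also require of a regular point that no $\theta^e_k(x_k)$ vanishes.

Our answer uses the following notions. A \emph{cut} is a partition of $V$ into two nonempty sides. An edge \emph{crosses} a set, or a cut, if exactly one of its ends lies in that set, or in a given side. A \emph{gate} of a cut is a vertex that regulates the head of every crossing edge. Likewise a set $W$ is \emph{gated by} $k$ if $k\notin W$ and $k$ regulates the head of every edge that crosses $W$.

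A strongly connected graph is \emph{tame} if no cut has two gates. In such a graph every cut has crossing edges in both directions. Hence a strongly connected graph in which no two vertices have two common regulators is tame.

A \emph{switch} in $G$ is a set $U\subset V$ together with a nonzero vector $\tau\in\{-1,0,1\}^U$ such that:
\begin{itemize}
\item[(S1)] For each $i\in U$, the numbers $s_{ij}\tau_j$, where $j\in U$ regulates $i$, are either all zero or include both $1$ and $-1$.
\item[(S2)] $V\setminus U$ is a union of sets, each of which is gated by some $k\in U$ with $\tau_k\neq0$.
\end{itemize}
Condition (S1) says that some matrix with the sign pattern induced on $U$ annihilates $\tau$. By (F3), a graph with a nucleus has a switch with $U=V$ exactly when it has two nuclei of opposite signs. The switches with $U\ne V$ are the ones that the conjecture misses.

\section{Preliminary Study}
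We first describe how edges can change sign, and find some cases in which the conjecture is true. Part 1 of the next lemma is a classical fact on signed graphs (\cite{HNC}).

\begin{lemma}\label{l:cut}
Let $G$ be strongly connected and let $F$ realize $G$.
\begin{enumerate}
\item If a nonempty set of edges meets every circuit in an even number of edges, then it is the set of crossing edges of a cut.
\item For each regular $x$ there is $d\in\{\pm1\}^V$ with $\sgn\partial_jf_i(x)=d_id_js_{ij}$ for all edges.
\item Let two regular points differ only in the coordinate $k$. If some edges have different signs at these points, then they are the crossing edges of a cut with gate $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the edges of the given set marked. A closed walk decomposes into circuits, so it uses marked edges an even number of times. Any two walks from vertex $1$ to a vertex $i$ can be closed by the same return walk. Hence their numbers of marked edges have the same parity. This parity defines the two sides, which proves part 1.

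For part 2, mark the edges whose sign at $x$ is not $s_{ij}$. For part 3, mark the edges whose signs differ. If $k$ does not regulate $i$, then $f_i$ is independent of $x_k$, so no edge with head $i$ is marked.
\end{proof}

\begin{lemma}\label{l:pair}
If $F$ is analytic and multistationary, then there are regular points $p\ne q$ such that $F(p)=F(q)$ and $DF$ is invertible at both. In particular the graph of $F$ has a nucleus.
\end{lemma}

\begin{proof}
Two nondegenerate zeros have disjoint neighborhoods that are mapped diffeomorphically onto the same ball. The images of their nonregular points are nowhere dense in this ball. Take the two preimages of any other point. The last claim follows from (F1).
\end{proof}

The next lemma reduces our question to strongly connected graphs.

\begin{lemma}\label{l:comp}
A signed graph has a multistationary realization if and only if it has a nucleus and one of its strongly connected components has a multistationary realization. The same holds for realizations by threshold systems.
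\end{lemma}

\begin{proof}
Order the components so that edges between them point forward. The Jacobian matrix is then block triangular. Take $p,q$ from Lemma \ref{l:pair}, and let $C$ be the first component on which they differ. Fix the variables outside $C$ at their values in $p$. Since $p$ is regular, the functions $f_i-f_i(p)$, $i\in C$, realize the component, and they inherit (\ref{e:thr}) if $F$ satisfies it. The restrictions of $p$ and $q$ to $C$ are nondegenerate zeros.

Conversely, let a realization of a component $C$ have nondegenerate zeros $p\ne q$. Put $p_j=q_j=0$ for $j\notin C$. Every other component has a nucleus, so it is realized by an invertible linear map. For each edge $j\to i$ between different components, add the term $(x_j-p_j)(x_j-q_j)$ to $f_i$. These edges lie on no circuit and satisfy (\ref{e:thr}). The new terms vanish at $p$ and $q$ and do not change the diagonal blocks of $DF$.
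\end{proof}

For $a,x\in\Omega$, call the $2^n$ points whose $k$th coordinate is $a_k$ or $x_k$, for each $k$, the \emph{corners} of $(a,x)$. If $a$ is regular, then all corners are regular for a dense set of $x$. Indeed, the value of $J_e$ at a given corner is an analytic function of $x$ that does not vanish at $x=a$.

\begin{lemma}\label{l:tame}
Every realization of a tame graph is a threshold system.
\end{lemma}

\begin{proof}
Fix a regular point $a$, and take $x$ such that all corners of $(a,x)$ are regular. Consider four corners that form a rectangle in two directions $k\ne l$. Mark an edge $e$ if the product of $J_e$ over these four points is negative. Each circuit has the same sign at the four points, so it contains an even number of marked edges. The head of a marked edge is regulated by both $k$ and $l$, since otherwise the four values are equal in pairs. By Lemma \ref{l:cut} and tameness, no edge is marked.

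So the change in the sign of $J_e$ caused by replacing $a_k$ with $x_k$ does not depend on the other coordinates of the corner. Hence
\begin{equation}
J_e(a)^{n+1}\,J_e(x)\prod_{k=1}^nJ_e(a_1,\dots,a_{k-1},x_k,a_{k+1},\dots,a_n)\ge0 .
\end{equation}
By density this holds for all $x$, and it has the form (\ref{e:thr}).
\end{proof}

\begin{theorem}\label{t:true}
The conjecture holds for an analytic system in each of the following cases:
\begin{enumerate}
\item $n=2$.
\item The graph is strongly connected and has a nucleus none of whose edges crosses a cut that has a gate.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that no circuit is ambiguous and that no $G(x)$ has two nuclei of opposite signs. We show that $F$ is not multistationary.

In case 1 write $F=(f,g)$. Choose signs $\epsilon_1,\epsilon_2$ with $\epsilon_1f_x\ge0$ and $\epsilon_2g_y\ge0$. If both loops belong to the graph, then (F1) gives $\epsilon_1\epsilon_2f_yg_x\le0$ at regular points, hence everywhere. If a loop is missing, then one sign is free and we choose it to obtain the same inequality. Now apply (F2) to $(\epsilon_1f,\epsilon_2g)$.

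In case 2 let $j\to\pi(j)$ be the edges of the nucleus. If one of them took both signs, it would do so at two adjacent regular corners of some pair $(a,x)$. Lemma \ref{l:cut} excludes this. So there are signs $\epsilon_j$ for which the Jacobian matrix of $(\epsilon_jf_{\pi(j)})_j$ has a positive diagonal at regular points. At such points all terms of its determinant are nonnegative, by (F1). A term of a principal minor, multiplied by the remaining diagonal entries, is a term of the determinant. So all principal minors are nonnegative, on all of $\Omega$ by density, and (F2) applies.
\end{proof}

\begin{remark}
Case 1 also follows from \cite[Theorem 2]{Soule}. The argument for case 2 extends that of \cite[Theorem 3]{Soule}, where the nucleus consists of loops.
\end{remark}

\section{Counterexamples}
By a \emph{sink} we mean a zero at which all eigenvalues of $DF$ have negative real parts. Sinks are nondegenerate.

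\subsection{Three Variables}

\begin{lemma}\label{l:three}
Consider the system
\begin{equation}\label{e:quad}
\dot x=(y-1)(y-3),\qquad \dot y=z-2-x(y-2),\qquad \dot z=y-z
\end{equation}
on $(0,\infty)^3$, and the system
\begin{equation}\label{e:inf}
\dot x=\sin y,\qquad \dot y=2(z-y)-\cos y\,\tanh x,\qquad \dot z=y-z
\end{equation}
on $\mathbb R^3$. Neither has an ambiguous circuit, and their graph has exactly one nucleus. The first has two sinks and the second has infinitely many.
\end{lemma}

\begin{proof}
The Jacobian matrices are
\[
\begin{pmatrix}0&2(y-2)&0\\ 2-y&-x&1\\ 0&1&-1\end{pmatrix},\qquad
\begin{pmatrix}0&\cos y&0\\ -\cos y/\cosh^2x&\sin y\tanh x-2&2\\ 0&1&-1\end{pmatrix}.
\]
In both cases there are four circuits. The loops at $y$ and $z$ are negative. The circuit through $y$ and $z$ is positive. The circuit through $x$ and $y$ is negative wherever it is present. It is the only circuit that visits $x$, so the only nucleus consists of this circuit and the loop at $z$.

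System (\ref{e:quad}) vanishes at $(1,1,1)$ and $(1,3,3)$. At both points the characteristic polynomial is $\lambda^3+2\lambda^2+2\lambda+2$. System (\ref{e:inf}) vanishes at $(0,m\pi,m\pi)$ for all $m\in\mathbb Z$, with characteristic polynomial $\lambda^3+3\lambda^2+\lambda+1$. Both polynomials satisfy the Routh--Hurwitz criterion.
\end{proof}

\begin{remark}
The switch here is $U=\{y,z\}$, $\tau=(1,1)$, and $\{x\}$ is gated by $y$. Up to a translation, the coupling of $x$ and $y$ in (\ref{e:quad}) is that of the Nos\'e--Hoover thermostat (\cite{Hoover}).
\end{remark}

\subsection{The Plane}
In the plane Soul\'e left one case undecided: $f_xg_y\equiv0$, while neither factor vanishes identically (\cite[Theorem 2]{Soule}). It contains a counterexample.

Let $\phi$ be smooth, with $\phi=0$ on $(-\infty,1]$, $\phi'>0$ on $(1,\infty)$ and $\phi(t)\to\infty$ as $t\to\infty$. Let $\alpha$ be smooth and nonincreasing, with $\alpha=1$ on $(-\infty,-1]$ and $\alpha=0$ on $[1,\infty)$. Put $A(x,y)=\alpha(x)\phi(-y)+\phi(y)$ and
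\begin{equation}\label{e:plane}
f(x,y)=1-A(x,y),\qquad g(x,y)=e^{-y}A(y,x)-1 .
\end{equation}

\begin{lemma}\label{l:plane}
The system $(f,g)$ has two sinks, and on all of $\mathbb R^2$
\begin{equation}
f_x\ge0,\qquad g_y\le0,\qquad f_xg_y=0,\qquad f_yg_x\le0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $A$ is nonnegative, and it is nonincreasing in its first argument. This gives the first two inequalities. If $f_x\ne0$ then $|x|<1$, and in this strip $g\equiv-1$. So $f_xg_y=0$.

Let $B(x,y)=\phi'(y)-\alpha(x)\phi'(-y)$, so that $f_yg_x=-e^{-y}B(x,y)B(y,x)$. If $B(x,y)>0$, then $y>1$, so $\alpha(y)=0$ and $B(y,x)\ge0$. By symmetry the two factors never have opposite signs. Hence $f_yg_x\le0$.

Define $b,a_+,a_->1$ by $\phi(b)=1$ and $\phi(a_\pm)=e^{\pm b}$. Then $(a_+,b)$ and $(-a_-,-b)$ are zeros. At both, $f_x=0$, $g_y=-1$ and $f_yg_x<0$. The trace is negative and the determinant is positive, so they are sinks.
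\end{proof}

\begin{theorem}\label{t:false}
The Kaufman--Thomas conjecture fails for $C^\infty$ systems exactly when $n\ge2$, and for analytic systems exactly when $n\ge3$. In each of these cases there is a system on $\mathbb R^n$ with at least two sinks and no ambiguous circuit, in which only one nucleus ever occurs.
\end{theorem}

\begin{proof}
Use (\ref{e:plane}) or (\ref{e:inf}), and add equations $\dot x_i=-x_i$. In (\ref{e:plane}) the two loops are never present at the same point, so the only nucleus is the circuit of length two. For $n=1$, a function without an ambiguous loop is monotone and has at most one nondegenerate zero. The analytic planar case is Theorem \ref{t:true}.
\end{proof}

\section{Threshold Systems}
We now show that, among threshold systems, switches account for all multistationarity without ambiguous circuits. In this section $G$ is strongly connected.

\subsection{From Two Steady States to a Switch}
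Let $F$ be a multistationary threshold system that realizes $G$. Take $p,q$ from Lemma \ref{l:pair}, and let
\[
L=\{l: p_l\ne q_l\}.
\]
A \emph{wall} is a hyperplane $x_l=c$ such that $l\in L$, the number $c$ lies strictly between $p_l$ and $q_l$, and some $\theta^e_l$ changes sign at $c$. We say that it \emph{flips} these edges $e$. There are finitely many walls.

The idea is to travel from $p$ to $q$ so that the variables outside a suitable set $U$ move only inside walls, where they have no effect on $U$.

\begin{lemma}\label{l:wall}
The edges flipped by a wall $x_l=c$ are the crossing edges of a cut with gate $l$. If this cut separates $i$ from $j$, then $\partial_jf_i=0$ on the wall.
\end{lemma}

\begin{proof}
Take the line in direction $l$ through a regular point. Its nonregular points are isolated. Apply part 3 of Lemma \ref{l:cut} to two points of this line close to the wall, one on each side. This gives the first claim.

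Let $e$ be flipped. Take a point of the wall with $\theta^e_k(x_k)\ne0$ for all $k\ne l$. By (\ref{e:thr}), near this point $J_e\ge0$ on one side of the wall and $J_e\le0$ on the other. So $J_e$ vanishes at the point. Such points are dense in the wall. If $j\to i$ is not an edge there is nothing to prove.
\end{proof}

We say that a wall \emph{separates} two vertices if its cut does.

\begin{lemma}\label{l:forest}
There are a set $U\subset V$ that meets $L$ and, for each $j\notin U$, a wall $x_{\nu(j)}=c_j$, such that:
\begin{enumerate}
\item The wall of $j$ separates $j$ from every vertex of $U$.
\item For each $j\notin U$ the sequence $j,\nu(j),\nu(\nu(j)),\dots$ reaches $U$.
\item No wall separates two vertices of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $U=V$, which satisfies 1 and 2. Suppose that a wall $x_l=c$ separates two vertices of the current set $U$. Let $k$ be the first term of $l,\nu(l),\dots$ that lies in $U$. Then $k\in L$. Remove from $U$ all vertices that this wall separates from $k$, and assign this wall to each of them.

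Property 1 is preserved, and the new set contains $k$. The sequence that starts at $l$ is unchanged and ends at $k$. Any other sequence reaches the old set $U$. If it does so at a removed vertex, then it continues to $l$ and from there to $k$. So property 2 is preserved. Each step makes $U$ smaller, so the process stops, and then 3 holds.
\end{proof}

\begin{lemma}\label{l:nec}
The graph $G$ has a switch.
\end{lemma}

\begin{proof}
Take $U$ from Lemma \ref{l:forest}, and take $d$ from part 2 of Lemma \ref{l:cut} at the point $p$. Put $\tau_j=d_j\sgn(q_j-p_j)$ for $j\in U$. The support of $\tau$ is $K=U\cap L\ne\emptyset$.

\emph{Proof of (S1).} The map $\nu$ turns $L$ into a forest whose roots are the vertices of $K$. For $l\in L$ define the \emph{move of $l$} recursively, as follows. Change $x_l$ monotonically from $p_l$ to $q_l$. When $x_l$ reaches the value $c_j$ of some $j\in L\setminus U$ with $\nu(j)=l$, pause, perform the move of each such $j$, and then continue.

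Starting at $p$, perform the moves of the vertices of $K$ one after another. This gives a polygonal path from $p$ to $q$ inside the closed box that they span. While a variable $x_j$ with $j\notin U$ changes, the path lies in the wall of $j$. By Lemma \ref{l:wall} no $f_i$ with $i\in U$ changes during that time. Hence, integrating along the path,
\begin{equation}\label{e:int}
0=f_i(q)-f_i(p)=\sum_{j\in K}\int\partial_jf_i\,dx_j\qquad(i\in U).
\end{equation}
No wall flips an edge $e$ inside $U$, and $p,q$ are regular. So each $\theta^e_k$ keeps its sign on an open interval containing $p_k$ and $q_k$. By (\ref{e:thr}) and continuity, $J_e$ does not change sign on the path. Therefore the integral of a regulator $j$ in (\ref{e:int}) is zero or has the sign of $d_is_{ij}\tau_j$.

Suppose that $i$ has a regulator in $K$. Let $j$ be the first regulator of $i$ whose variable starts to change. Up to that moment the gradient of $f_i$ equals its value at $p$, so $\partial_jf_i\ne0$ there. It follows that $j\in U$ and that the integral of $j$ is not zero. By (\ref{e:int}) another integral has the opposite sign. This proves (S1).

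\emph{Proof of (S2).} We show that each $j\notin U$ lies in a subset of $V\setminus U$ that is gated by a vertex of $K$. We use induction on the number of steps of $\nu$ from $j$ to $U$. Let $l=\nu(j)$, and let $X$ be the side containing $j$ of the cut of its wall. Then $X\cap U=\emptyset$. If $l\in U$, then $l\in K$ and $X$ is gated by $l$.

Otherwise, by induction, $l$ lies in a set $W\subset V\setminus U$ gated by some $k\in K$. We claim that $k$ gates $W\cup X$. Let an edge with head $i$ cross $W\cup X$. If it crosses $W$, then $k$ regulates $i$. If it does not, then both ends are outside $W$ and it crosses $X$. So $l$ regulates $i$. The edge $l\to i$ crosses $W$, and again $k$ regulates $i$.
\end{proof}

\subsection{From a Switch to Many Steady States}
For $d\in\{\pm1\}^V$ we may replace $s_{ij}$ by $d_id_js_{ij}$ and $\tau_j$ by $d_j\tau_j$. This affects neither the signs of circuits nor (S1) and (S2). So we may assume that $\tau$ equals $1$ on its support $K$. We call such a switch \emph{normalized}, and we put $\tau_j=0$ outside $U$.

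\begin{lemma}\label{l:disjoint}
For any switch, $V\setminus U$ is a disjoint union of possibly empty sets $W_k$, $k\in K$, where $W_k$ is gated by $k$.
\end{lemma}

\begin{proof}
A union of sets gated by $k$ is gated by $k$. So $V\setminus U$ is covered by one gated set for each $k\in K$. To make these sets disjoint, it is enough to show that if $W$ and $W'$ are two of them, gated by $k$ and $k'$, then $k$ gates $W\setminus W'$.

An edge that crosses $W\setminus W'$ and does not cross $W$ has both ends in $W$ and crosses $W'$. So its head $i\in W$ is regulated by $k'\in U$. The edge $k'\to i$ crosses $W$, hence $k$ regulates $i$.
\end{proof}

\begin{lemma}\label{l:suff}
If $G$ has a nucleus and a switch, then for every $N$ it is realized by a threshold system on $\mathbb R^n$ with at least $N$ nondegenerate zeros.
\end{lemma}

\begin{proof}
Normalize the switch and take the sets of Lemma \ref{l:disjoint}. For $i\in W_k$ put $k(i)=k$ and $u_i=\cos x_k$. For $i\in U$ put $u_i=1$. By (S1) we can choose numbers $a_{ij}$, for the edges inside $U$, such that
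\begin{equation}\label{e:bal}
s_{ij}a_{ij}\ge3,\qquad\sum_ja_{ij}\tau_j=0\quad(i\in U).
\end{equation}
Let $\varepsilon>0$. For each edge take a parameter $b_{ij}$ with $1<s_{ij}b_{ij}<2$. Define $f_i$ as the sum, over the edges $j\to i$, of the following terms:
\[
\begin{array}{cll}
\text{type}&\text{edge}&\text{term}\\ \hline
\mathrm A& i,j\in U& a_{ij}x_j+b_{ij}\sin x_j\\
\mathrm B& i\notin U,\ j=k(i)& b_{ij}\sin x_j\\
\mathrm C& i\notin U,\ j\in U\setminus\{k(i)\}& \varepsilon\, b_{ij}\,u_i^3\,(x_j-\tau_jx_{k(i)})\\
\mathrm D& j\notin U,\ i\in W_{k(j)}& b_{ij}x_j\\
\mathrm E& j\notin U,\ i\notin W_{k(j)}& \varepsilon^2\,b_{ij}\,u_i^3\,u_j\,x_j
\end{array}
\]
We work on a bounded open box that contains the points $z_m=2\pi m\tau$, $1\le m\le N$.

\emph{The graph.} If $i\notin U$, the terms of types C and E also depend on $x_{k(i)}$. These edges cross $W_{k(i)}$, so $k(i)\to i$ is an edge of $G$, of type B. A term of type E also depends on $x_{k(j)}$. This edge crosses $W_{k(j)}$, so $k(j)\to i$ is an edge of $G$, of type A or C. Thus no new edges appear.

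\emph{The signs.} Collecting all contributions, $\partial_jf_i$ equals
\[
\begin{array}{ll}
\mathrm A:\ a_{ij}+b_{ij}\cos x_j+O(\varepsilon^2),\qquad&\mathrm D:\ b_{ij},\\
\mathrm B:\ u_i\,(b_{ij}+O(\varepsilon)),&\mathrm E:\ \varepsilon^2b_{ij}u_i^3u_j .\\
\mathrm C:\ \varepsilon u_i^3\,(b_{ij}+O(\varepsilon)),&
\end{array}
\]
The error terms are uniform on the box and in the parameters. Fix $\varepsilon$ small. Then, wherever none of the cosines $u_i$ vanishes, $\partial_jf_i$ has the sign of $s_{ij}u_iu_j$. For type D this uses $u_i=u_j$. Hence $F$ is a threshold system. Along a circuit each factor $u_i$ occurs twice, so $F$ realizes $G$.

\emph{The zeros.} At $z_m$ the terms $a_{ij}x_j$ add up to zero by (\ref{e:bal}), and all other terms vanish. The entries of $DF(z_m)$, for the five types in order, are
\[
a_{ij}+b_{ij},\qquad b_{ij}-\varepsilon\sum_lb_{il}\tau_l,\qquad\varepsilon b_{ij},\qquad b_{ij},\qquad\varepsilon^2b_{ij},
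\]
where the sum is over the edges $l\to i$ of type C. This matrix does not depend on $m$, and it is an invertible affine function of the parameters $b_{ij}$. So it ranges over an open subset of the space of matrices supported on the edges of $G$. Since $G$ has a nucleus, the determinant is a nonzero polynomial on that space. We can therefore choose the parameters so that all $z_m$ are nondegenerate.

Finally, substitute for each $x_j$ an increasing analytic diffeomorphism from $\mathbb R$ onto the corresponding side of the box. This multiplies the columns of $DF$ by positive functions and gives a system on $\mathbb R^n$.
\end{proof}

We can now answer the question of Section 3 for threshold systems.

\begin{theorem}\label{t:exact}
For a strongly connected signed graph $G$ the following are equivalent:
\begin{enumerate}
\item $G$ is realized by a multistationary threshold system.
\item For every $N$, $G$ is realized by a threshold system on $\mathbb R^n$ with at least $N$ nondegenerate zeros.
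\item $G$ has a nucleus and a switch.
\end{enumerate}
If $G$ is tame, they are also equivalent to the existence of any multistationary analytic realization.
\end{theorem}

\begin{proof}
Statement 1 implies 3 by Lemmas \ref{l:pair} and \ref{l:nec}. Statement 3 implies 2 by Lemma \ref{l:suff}, and 2 implies 1. The last claim follows from Lemma \ref{l:tame}.
\end{proof}

\section{A Corrected Rule}
In (\ref{e:quad}) and (\ref{e:inf}) the variables $y,z$ carry two hoopings of opposite signs. We show that a graph with a nucleus and a switch always has such a set of variables. This does not follow from (F3), since the graph induced on $U$ need not have a nucleus.

\begin{lemma}\label{l:matrix}
Let $M$ be a square matrix indexed by a nonempty set $K$. Assume that each row has one entry $1$, one entry $-1$ and no other nonzero entry. Then the expansion of some principal minor of $M$ has two terms of opposite signs.
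\end{lemma}

\begin{proof}
Let row $j$ have its nonzero entries in the columns $\alpha_j$ and $\beta_j$. Let $T\subset K$ be maximal such that the expansion of the principal minor $\det M_T$ has a nonzero term. We allow $T=\emptyset$, with determinant $1$. If the lemma is false, then $\det M_T\neq0$. The row sums of $M$ vanish, so $T\ne K$.

Form an undirected graph on $K$ with a link $\{\alpha_j,\beta_j\}$ for each $j\in T$. The rows indexed by $T$ are independent, so this graph is a forest with $|K|-|T|$ trees. No tree has all its vertices in $T$, since its indicator vector would lie in the kernel of $M_T$. Hence each tree has exactly one vertex outside $T$, which we call its root.

For $j\notin T$ let $r(j)$ be the root of the tree containing $\alpha_j$. The map $r$ sends $K\setminus T$ to itself, so it permutes some nonempty subset $Z$. Choose a base vertex in each tree. If the root is $r(j)$ with $j\in Z$, take $\alpha_j$. Otherwise take the root.

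For $j\in T$ let $\gamma(j)$ be the end of link $j$ that is farther from the base vertex. For $j\in Z$ let $\gamma(j)=\alpha_j$. Then $\gamma$ takes every value in $K$ exactly once, except for the roots outside $Z$. So $\gamma$ is a permutation of $T\cup Z$ with $M_{j\gamma(j)}\ne0$ for all $j$. This contradicts the maximality of $T$.
\end{proof}

\begin{lemma}\label{l:hoop}
A signed graph with a nucleus and a switch has two hoopings with the same support and opposite signs.
\end{lemma}

\begin{proof}
Normalize the switch, and let $j\to\pi(j)$ be the edges of a nucleus. For $j\in K$ let $\rho(j)$ be the first of the vertices $\pi(j),\pi^2(j),\dots$ that lies in $U$. This vertex has a regulator in $K$. Indeed, either $j$ regulates it, or it is the head of an edge from outside $U$ and (S2) applies. By (S1), $\rho(j)$ receives a positive edge from some $\alpha_j\in K$ and a negative edge from some $\beta_j\in K$.

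Let $M$ have the entries $M_{j\alpha_j}=1$, $M_{j\beta_j}=-1$, and zeros elsewhere. By Lemma \ref{l:matrix}, some $\det M_T$ has terms of both signs. For each $j\in T$ delete the vertices of the nucleus that lie strictly between $j$ and $\rho(j)$. Let $I$ be the set of remaining vertices. Let $\sigma$ be the permutation of $I$ that equals $\rho$ on $T$ and $\pi$ on $I\setminus T$.

A nonzero term of $\det M_T$ is given by a permutation $\gamma$ of $T$, which we extend to $I$ by the identity. The permutation $\sigma\gamma^{-1}$ uses the edges $\gamma(j)\to\rho(j)$ for $j\in T$, and the edges $j\to\pi(j)$ for $j\in I\setminus T$. So it is a hooping with support $I$. The sign of its term is
\[
\Big(\sgn\sigma\prod_{j\in I\setminus T}s_{\pi(j)j}\Big)\Big(\sgn\gamma\prod_{j\in T}M_{j\gamma(j)}\Big).
\]
The first factor does not depend on $\gamma$, and the second takes both signs. Now apply (F1).
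\end{proof}

\begin{theorem}\label{t:rule}
Let $F$ be analytic and multistationary on an open box. Assume that $F$ is a threshold system, or that every strongly connected component of its graph is tame. Then one of the following holds:
\begin{enumerate}
\item $F$ has an ambiguous circuit.
\item At every regular point $x$, the graph $G(x)$ has two hoopings with the same support and opposite signs.
\end{enumerate}
\end{theorem}

\begin{proof}
If 1 fails, then $F$ realizes $G(x)$. By Lemmas \ref{l:comp} and \ref{l:tame}, some component of $G(x)$ is realized by a multistationary threshold system. Apply Theorem \ref{t:exact} and Lemma \ref{l:hoop} to this component.
\end{proof}

\begin{remark}
Each alternative yields a positive circuit, so for these systems Theorem \ref{t:rule} contains Thomas' rule. Like the conjecture, it treats the two signs symmetrically. The support cannot always be taken to be $V$, by Lemma \ref{l:three}. Analyticity cannot be weakened to smoothness: system (\ref{e:plane}) satisfies inequalities of the form (\ref{e:thr}), since $yf_y\le0$ and $xg_x\ge0$, but each set of its variables carries only one hooping. We do not know whether Theorem \ref{t:rule} holds for all analytic systems.
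\end{remark}

\section{Deciding Multistationarity}
Whether a signed graph has two nuclei of opposite signs can be decided in polynomial time. This is the problem of recognizing sign nonsingular matrices, solved in \cite{McCuaig,RST}. By Theorem \ref{t:exact} and Lemma \ref{l:comp}, every such graph has a multistationary realization. The conjecture would have given the converse, and with it an efficient test. We show that the actual problem is hard. The idea of encoding clauses by rows that must contain both signs goes back to \cite{KLM}.

Take a Boolean formula in conjunctive normal form, in which no clause contains a variable twice. After repeating clauses or adding unused variables, it has variables $1,\dots,m$ and clauses $C_0,\dots,C_m$. Define a signed graph $G$ with the vertices $v$ and $y_j,w_j,c_j$ for $0\le j\le m$. It has the positive edges
\[
\begin{array}{ll}
y_0\to w_j,\quad y_0\to c_j,\quad c_j\to y_0,\quad w_j\to v\qquad&(0\le j\le m),\\
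y_j\to w_j,\quad w_j\to c_j,\quad c_j\to y_j&(1\le j\le m),
\end{array}
\]
and the positive edge $v\to c_0$. In addition there is an edge $y_l\to c_j$ whenever variable $l$ occurs in $C_j$. This edge is positive if the variable is negated there, and negative otherwise. Let $W=\{v,w_0,\dots,w_m\}$.

\begin{lemma}\label{l:np}
The graph $G$ is strongly connected and has exactly one nucleus. The only cut with a gate has the sides $W$ and $V\setminus W$, and its only gate is $y_0$.
\end{lemma}

\begin{proof}
Every vertex can be reached from $y_0$ and leads to $y_0$. In a nucleus, $w_0$ must follow $y_0$. So for $j\ge1$, $w_j$ follows $y_j$. All vertices $y_l$ now have successors, so $c_j$ follows $w_j$ for $j\ge1$, and $c_0$ follows $v$. Then $v$ follows $w_0$. Finally $y_j$ follows $c_j$ for $j\ge1$, and $y_0$ follows $c_0$. These edges do form a nucleus.

Let a cut have a gate $k$. There are heads of crossing edges on both sides, so $k$ regulates two vertices on opposite sides. A vertex that $k$ does not regulate lies on the same side as all its regulators.

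The vertices $v$ and $w_0$ regulate only one vertex each, and so does $c_0$. If $k=c_j$ with $j\ge1$, then $k$ regulates only $y_0$ and $y_j$. Both lie on the side of $w_j$, which is impossible. If $k=w_j$ with $j\ge1$, then $k$ regulates only $v$ and $c_j$. But $v$ and $y_0$ lie on the side of $c_0$, and $c_j$ lies on the side of $y_0$, which is again impossible.

So $k=y_l$ for some $l$. It regulates neither $v$ nor any $y_j$. Hence $W$ lies on one side, and all $y_j$ and $c_j$ lie on the other. The edge $y_0\to w_0$ crosses this cut, and $w_0$ has no other regulator, so $k=y_0$. Conversely, the head of any edge that crosses $W$ is some $w_j$ or $c_j$, so $y_0$ is a gate.
\end{proof}

\begin{theorem}\label{t:np}
It is NP-hard to decide whether a signed graph has a multistationary analytic realization. This holds even for tame graphs with exactly one nucleus. For realizations by threshold systems the problem is NP-complete.
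\end{theorem}

\begin{proof}
By Lemma \ref{l:np} the graph $G$ above is tame. By Theorem \ref{t:exact}, it is enough to show that $G$ has a switch exactly when the formula is satisfiable.

Given a satisfying assignment, take $U=V\setminus W$. Let $\tau$ be $1$ at $y_0$ and $0$ at each $c_j$. At $y_l$ let it be $1$ if variable $l$ is true and $-1$ otherwise. Each $c_j$ receives the number $1$ from $y_0$ and the number $-1$ from a true literal. Each $y_j$ receives only zeros. So (S1) holds, and (S2) holds because $y_0$ gates $W$.

Conversely, let $(U,\tau)$ be a switch. Since there is only one nucleus, (F3) gives $U\ne V$. By Lemma \ref{l:np}, $U=V\setminus W$ and $\tau$ is nonzero at $y_0$. Replacing $\tau$ by $-\tau$ if necessary, we may assume that this value is $1$. Declare variable $l$ true when $\tau$ equals $1$ at $y_l$. By (S1) each $c_j$ receives the number $-1$ from some $y_l$, and the corresponding literal of $C_j$ is true.

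For threshold systems the problem lies in NP. By Lemma \ref{l:comp} and Theorem \ref{t:exact}, a certificate consists of a nucleus, a component, a switch in this component and the sets of Lemma \ref{l:disjoint}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} R. A. Brualdi and B. L. Shader, \emph{Matrices of Sign-Solvable Linear Systems}, Cambridge University Press, 1995.

\bibitem{GN} D. Gale and H. Nikaido, The Jacobian matrix and global univalence of mappings, \emph{Math. Ann.} 159 (1965), 81--93.

\bibitem{Gouze} J.-L. Gouz\'e, Positive and negative circuits in dynamical systems, \emph{J. Biol. Syst.} 6 (1998), 11--15.

\bibitem{HNC} F. Harary, R. Z. Norman and D. Cartwright, \emph{Structural Models: An Introduction to the Theory of Directed Graphs}, Wiley, 1965.

\bibitem{Hoover} W. G. Hoover, Canonical dynamics: equilibrium phase-space distributions, \emph{Phys. Rev. A} 31 (1985), 1695--1697.

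\bibitem{Katz} N. Katz, The planar case of Thomas' positive circuits conjecture, arXiv:2607.14143 (2026).

\bibitem{KS} M. Kaufman and C. Soul\'e, On the multistationarity of chemical reaction networks, arXiv:1903.06499 (2019).

\bibitem{KST} M. Kaufman, C. Soul\'e and R. Thomas, A new necessary condition on interaction graphs for multistationarity, \emph{J. Theor. Biol.} 248 (2007), 675--685.

\bibitem{KLM} V. Klee, R. Ladner and R. Manber, Signsolvability revisited, \emph{Linear Algebra Appl.} 59 (1984), 131--157.

\bibitem{McCuaig} W. McCuaig, P\'olya's permanent problem, \emph{Electron. J. Combin.} 11 (2004), R79.

\bibitem{Plahte} E. Plahte, T. Mestl and S. W. Omholt, Feedback loops, stability and multistationarity in dynamical systems, \emph{J. Biol. Syst.} 3 (1995), 409--413.

\bibitem{RC} A. Richard and J.-P. Comet, Stable periodicity and negative circuits in differential systems, \emph{J. Math. Biol.} 63 (2011), 593--600.

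\bibitem{RST} N. Robertson, P. D. Seymour and Robin Thomas, Permanents, Pfaffian orientations, and even directed circuits, \emph{Ann. of Math.} 150 (1999), 929--975.

\bibitem{Snoussi} E. H. Snoussi, Necessary conditions for multistationarity and stable periodicity, \emph{J. Biol. Syst.} 6 (1998), 3--9.

\bibitem{Soule} C. Soul\'e, Graphic requirements for multistationarity, \emph{ComPlexUs} 1 (2003), 123--133; arXiv:q-bio/0403033.

\bibitem{Thomas} R. Thomas, On the relation between the logical structure of systems and their ability to generate multiple steady states or sustained oscillations, \emph{Springer Series in Synergetics} 9 (1981), 180--193.

\bibitem{TK} R. Thomas and M. Kaufman, Multistationarity, the basis of cell differentiation and memory. I. Structural conditions of multistationarity and other nontrivial behavior, \emph{Chaos} 11 (2001), 170--179.

\end{thebibliography}

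\end{document}
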